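# The Limits of Iterative Weighting for Multi-class Cost-sensitive Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Example weighting makes a classification algorithm cost-sensitive by changing the weights of the training examples while keeping their labels. With two classes, one round of weighting is enough. We study how many adaptive rounds are needed with $k$ classes, when each example carries its own cost vector in $[0,1]^k$ and the component learner returns the Bayes classifier of each weighted problem. For $k^{-1/2}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant, we prove that
$$\Theta\!\left(\frac{k}{\varepsilon^2\log(1/\varepsilon)}\right)$$
rounds are necessary and sufficient for worst-case expected regret $\varepsilon$. The lower bound allows arbitrary weight updates and an arbitrary rule for combining the hypotheses. We also show that for every $k\ge3$, no finite number of rounds guarantees zero regret. With the same learner, data space expansion has zero regret after one call.

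**Keywords:** cost-sensitive learning, multi-class classification, example weighting, lower bounds

## 1. INTRODUCTION

In applications such as marketing and fraud detection, the cost of a wrong prediction varies from one example to the next and is unknown when the prediction is made [12]. A convenient way to handle such costs is to reuse an ordinary classification algorithm.

Methods that do so can be divided into three groups. The first weights the examples once. This is exact for two classes [13]. For more classes there are heuristics [7], and Zhou and Liu [16] identified a consistency condition on the cost matrix under which class rescaling is appropriate. The second group trains many weighted classifiers and recovers class probabilities from them [11, 14]. This handles a known cost matrix, but class probabilities do not determine example-dependent costs. The third group changes labels as well as weights. It includes the filter tree [4] and the methods DSE (data space expansion) and GBSE of Abe, Zadrozny and Langford [1].

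Before turning to expansion, the authors of [1] proposed *iterative weighting* (IW), which keeps the labels and adjusts the weights in response to earlier hypotheses. They proved a property of its limit, assuming convergence, and reported that it fails to converge in practice. This leaves open whether a better update rule, or a better use of the hypotheses, could make relabeling unnecessary. We know of no earlier lower bound covering all such methods.

In this paper we bound what any iterative weighting method can do with a Bayes-optimal component learner. For $k^{-1/2}\le\varepsilon\le\varepsilon_0$, Theorems 1 and 2 determine the number of rounds needed for regret $\varepsilon$, up to an absolute constant factor. In particular, $o(k)$ rounds leave constant regret. Theorem 3 covers every $k\ge3$ and shows that some regret always remains.

The lower bound uses three techniques: (1) converting rounds of weighting into a partition by product sets; (2) a data processing inequality for such partitions; and (3) hiding a cheap label by the direct-sum argument for set disjointness [3]. The closest precedents for the second are the hide-and-seek bounds of Shamir [10] and the distributed data processing inequality of Braverman et al. [6]. These assume that the parties' data are independent given the unknown parameter. Our construction violates that assumption, so we prove an inequality that tolerates dependence.

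## 2. PRELIMINARIES

### 2.1 Cost-sensitive learning by iterative weighting

We use the formulation of [1]. Let $Y=\{1,\dots,k\}$ and let $X$ be finite. Examples $(x,C)$ come from a finitely supported distribution $D$, where $C\in[0,1]^k$ and $\min_yC_y=0$. The *label* $\ell(C)$ is the least $y$ with $C_y=0$. The *regret* of a hypothesis $h$ is
$$\mathrm E[C_{h(x)}]-\mathrm E_x\min_y\mathrm E[C_y\mid x].$$

A *weighting* is a function $w(x,C)\ge0$. Given $w$, the component learner returns
$$h(x)=\arg\max_y\ \mathrm E\big[w(x,C)\,I(\ell(C)=y)\mid x\big], \tag{1}$$
with ties going to the smallest index. This hypothesis minimizes the weighted classification error. We call the expectation in Eq. 1 the *bid* of $y$, and we call $h(x)$ the *winner*.

**DEFINITION 1.** *A $T$-round weighting method is a randomized algorithm that chooses $T$ weightings adaptively, sees the whole hypothesis returned for each, and outputs any hypothesis, possibly stochastic. It may also inspect an i.i.d. sample from $D$, of any size fixed independently of $X$ and $D$. We let $T(k,\varepsilon)$ be the least $T$ for which some method has expected regret at most $\varepsilon$ for all $X$ and $D$.*

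The definition covers the weight updates of IW, weighting by average cost, and pairwise class rescaling. The sample allows a method to tune parameters such as step sizes.

DSE is outside the definition, since it presents each example under every label $y$, with weight $\max_zC_z-C_y$. The winner then minimizes $\mathrm E[C_y\mid x]$, so one call gives zero regret.

### 2.2 Strategies and other notation

A *strategy* is a method for the case where $X$ is a single point and there is no sample. It chooses functions $w(C)$, observes the winners, and outputs a label. Running a strategy at every $x$ in parallel gives a method with the same worst-case guarantee. Lower bounds also transfer.

**LEMMA 1.** *Suppose that, under some prior on distributions of cost vectors, every deterministic $T$-round strategy has average regret at least $\delta$. Then every $T$-round method has expected regret at least $\delta/2$ on some $D$.*

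**Proof.** Let $x$ be uniform on a set at least twice as large as the method's sample. Draw the conditional distributions $D_x$ independently from the prior.

Fix $x$. With probability at least $1/2$ it is absent from the sample. Condition on such a sample, on all the method's coins, and on $D_{x'}$ for all $x'\ne x$. Then $D_x$ still follows the prior. By induction, each weighting and the final prediction are determined by the earlier winners at $x$. The method thus acts at $x$ as a deterministic strategy. Regret is nonnegative at every point, so averaging proves the claim. **Q.E.D.**

We write $\mathrm H$, $\mathrm I$, $\mathrm{KL}$ and $\mathrm{TV}$ for entropy, mutual information, relative entropy and total variation distance, with information measured in nats. We use the standard fact that $\mathrm I(\Pi;V_1,\dots,V_j)\ge\sum_i\mathrm I(\Pi;V_i)$ when the $V_i$ are independent.

## 3. THE LOWER BOUND

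We develop the three techniques in turn and combine them in Section 3.4. Throughout, $F$ is an $r\times K$ matrix of signs with $r\ge2$, and $U$ is the uniform distribution on such matrices. A *box* is a nonempty set $R_1\times\dots\times R_r$, where $R_y\subseteq\{\pm1\}^K$ constrains row $y$. Given a partition into boxes, $\Pi$ denotes the box containing $F$.

### 3.1 From rounds to boxes

Suppose that $r$ players each hold one row of $F$. In each of $T$ rounds, every player makes a bid determined by its own row and the earlier winners. The highest bid wins, with ties going to the smallest index.

The set of matrices producing a given sequence of winners need not be a box. We refine it using threshold questions, a classical way to find the largest member of a sample [2].

**LEMMA 2.** *There is a partition into boxes, on each of which the sequence of winners is constant, such that for every distribution $\nu$ of $F$,*
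$$\mathrm H(\Pi)\le12\,\big(T+\mathrm{KL}(\nu\|U)\big)\ln r.$$

**Proof.** Give player $y$ the *key* $(\text{bid},-y)$, ordered lexicographically. Different players never share a key, and the largest key wins.

We maintain a box, initially the whole space. A *step* chooses a threshold and reveals the first two players, in index order, whose keys reach it. If fewer than two do, it reveals those that do. This splits the current box into at most $r^2$ boxes. The step *succeeds* if exactly one key reaches the threshold. The winner is then known, and we move to the next round.

We claim that some threshold succeeds with probability at least $1/3$ under $U$ conditioned on the current box. Under this distribution the keys are independent. Let $\pi_y$ be the probability that key $y$ reaches the threshold. As the threshold descends through the finitely many possible keys, one $\pi_y$ changes at a time. Interpolate these changes linearly. At some point of the resulting path, $\prod_y(1-\pi_y)=1/2$. There the success probability is
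$$\frac12\sum_y\frac{\pi_y}{1-\pi_y}\ \ge\ -\frac12\sum_y\ln(1-\pi_y)=\frac{\ln2}{2}>\frac13 .$$
The success probability is affine on each segment of the path, so it exceeds $1/3$ at an endpoint. This proves the claim.

Always use such a threshold. A failed step strictly shrinks the box, so the process terminates. Let $L$ be the total number of steps. Under $U$, given the past, the number of steps in a round is dominated by a geometric variable with parameter $1/3$. Hence $\mathrm E_U(6/5)^L\le2^T$. The variational formula for relative entropy gives
$$\mathrm E_\nu L\le\frac{T\ln2+\mathrm{KL}(\nu\|U)}{\ln(6/5)}\le6\big(T+\mathrm{KL}(\nu\|U)\big).$$
The step outcomes form a prefix-free code for $\Pi$ over $r^2$ symbols, so $\mathrm H(\Pi)\le2\ln r\cdot\mathrm E_\nu L$. **Q.E.D.**

### 3.2 A data processing inequality that tolerates dependence

Next we bound what a box reveals about small biases in the columns of $F$.

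**LEMMA 3.** *Let $W=(W_1,\dots,W_K)$ have independent, finitely valued coordinates, and let $0<\theta\le1/10$. Let $P_W$ be the law of a sign matrix with independent entries, in which the mean of entry $(y,a)$ lies in $[-\theta,\theta]$ and depends on $W$ only through $W_a$. Suppose that, given $W$, the matrix $F$ has a law $\nu_W$ with $\nu_W\le e^\Gamma P_W$ pointwise. Then every partition into boxes satisfies*
$$\mathrm I(\Pi;W)\le50\,\theta^2\,\mathrm H(\Pi)+3\Gamma .$$

Thus conditioning the rows on a joint event of probability $e^{-\Gamma}$ adds only $O(\Gamma)$ to the bound. The proof uses a reverse hypercontractive estimate of Borell's type [5], which we derive directly. Such estimates are used for converse bounds in [9].

**Proof.** Let $A$ be a uniformly random set of columns, independent of $(W,F)$. Obtain $P_{W,A}$ from $P_W$ by doubling the means in the columns of $A$ and setting all other means to zero. With $\beta=25\theta^2$, we first show that every box $R$ satisfies
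$$\mathrm E_A\ln P_{W,A}(R)\ \ge\ (1+\beta)\ln P_W(R). \tag{2}$$

Put $p=1-20\theta^2$, so that $1/p\le1+\beta$. Write $\mathrm E_\mu$ for expectation over one sign $f$ with mean $\mu$. For $|\mu|\le\theta$ and nonzero $g:\{\pm1\}\to[0,\infty)$, we claim
$$\tfrac12\ln\mathrm E_0g+\tfrac12\ln\mathrm E_{2\mu}g\ \ge\ \tfrac1p\ln\mathrm E_\mu g^p. \tag{3}$$
By scaling, assume $g=1+s(f-\mu)$. Nonnegativity gives $|s|\le10/9$ and $g\le3$. The left side of Eq. 3 is $\frac12\ln(1-s^2\mu^2)\ge-s^2\theta^2$. On $[0,3]$, Taylor's theorem gives
$$t^p\le1+p(t-1)-p(1-p)(t-1)^2/18 .$$
Therefore
$$\mathrm E_\mu g^p\le1-p(1-p)s^2(1-\mu^2)/18\le1-ps^2\theta^2.$$
The right side of Eq. 3 is thus at most $-s^2\theta^2$, as required.

Now fix a row, and let $g\ge0$ be a nonzero function of that row. Let $\mathcal M_a$ average over coordinate $a$ under $P_{W,A}$. Let $\mathcal N_ag=(\mathrm E\,g^p)^{1/p}$, with the expectation over coordinate $a$ under $P_W$. Write $\mathcal M_{<K}=\mathcal M_1\cdots\mathcal M_{K-1}$. Averaging only over whether $K\in A$, we have
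$$\mathrm E\ln\mathcal M_K\mathcal M_{<K}\,g\ \ge\ \ln\mathcal N_K\mathcal M_{<K}\,g\ \ge\ \ln\mathcal M_{<K}\mathcal N_K\,g .$$
The first inequality is Eq. 3. The second holds because $\mathcal N_K$ is concave on nonnegative functions when $0<p\le1$.

By induction, $\mathrm E_A\ln\mathcal M_1\cdots\mathcal M_Kg\ge\ln\mathcal N_1\cdots\mathcal N_Kg$. Taking $g$ to be the indicator of $R_y$ and summing over the rows proves Eq. 2.

The law $P_{W,A}$ depends only on $A$ and $W_A=(W_a)_{a\in A}$. Entropy is at most cross-entropy, so
$$\begin{aligned}
\mathrm H(\Pi\mid A,W_A)&\le\mathrm E[-\ln P_{W,A}(\Pi)]\\
&\le(1+\beta)\,\mathrm E[-\ln P_W(\Pi)]\\
&\le(1+\beta)\big(\mathrm H(\Pi\mid W)+\Gamma\big).
\end{aligned}$$
On the other hand, for each fixed $A$, independence gives $\mathrm I(\Pi;W_A)+\mathrm I(\Pi;W_{A^c})\le\mathrm I(\Pi;W)$. Since $A$ and $A^c$ have the same law,
$$\mathrm H(\Pi\mid A,W_A)\ge\mathrm H(\Pi)-\tfrac12\mathrm I(\Pi;W)=\mathrm H(\Pi\mid W)+\tfrac12\mathrm I(\Pi;W).$$
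Together these give $\mathrm I(\Pi;W)\le2\beta\,\mathrm H(\Pi)+2(1+\beta)\Gamma$. The lemma follows because $\beta\le1/4$. **Q.E.D.**

### 3.3 Hiding a cheap label

Let $k^{-1/2}\le\varepsilon\le\varepsilon_0$, and set
$$\theta=128\varepsilon,\qquad n=\lceil1280/\theta^2\rceil,\qquad K=k-2n .$$
If $\varepsilon_0$ is small, then $\theta\le1/10$, $2\le n\le1/(4\varepsilon^2)\le k/4$, and $K\ge k/2\ge8$.

Call the first $2n$ labels *witnesses*, and divide them into two groups of size $n$. Call the other $K$ labels *candidates*. A sign matrix $F$, with a row for each witness and a column for each candidate, defines a distribution of cost vectors as follows. Choose a witness $y$ uniformly, and set

- $C_y=0$;
- $C_z=1$ for every other witness $z$;
- $C_a=(2-F_{ya})/4$ for every candidate $a$.

This vector has label $y$. The bid of witness $y$ therefore depends only on row $y$ and the current weighting. Candidates bid zero and never win. So a deterministic strategy fits Section 3.1 with $r=2n$.

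Each candidate $a$ has a pair of bits $W_a\in\{0,1\}^2$, one for each group. Given $W$, we draw the $2K$ half-columns of $F$ independently. A half-column whose bit is $u$ consists of $n$ independent signs with mean $\theta u$, *conditioned on their average being within $\theta/8$ of $\theta u$*. This defines $\nu_W$. We let $P_W$ be the law without the conditioning.

The conditioning is the reason for Lemma 3. Without it, the luckiest candidate would gain about $\sqrt{\log k/n}$, and $n$ would have to grow with $k$.

By Hoeffding's inequality, each conditioning event fails with probability at most $2e^{-n\theta^2/128}\le2e^{-10}$. Hence
$$\nu_W\le e^\Gamma P_W,\qquad\Gamma=2\cdot10^{-4}K. \tag{4}$$

We use two distributions of $W$, following [3].

- In the *null* distribution, each column independently receives a uniform *owner* $O_a\in\{1,2\}$. The owner's bit is uniform, and the other bit is zero.
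- In the *planted* distribution, a uniformly chosen column has $W_a=(1,1)$, and the other columns are null.

The expected cost of a candidate is $1/2$ minus a quarter of its column average. That average is at least $7\theta/8$ in the planted column and at most $5\theta/8$ in the others. A witness has expected cost $1-1/(2n)\ge3/4$, which is at least that of any candidate. Consequently, under the planted distribution, every answer other than the planted candidate has regret at least $\theta/16$.

### 3.4 The bound for all weighting methods

**THEOREM 1.** *There are absolute constants $c,\varepsilon_0>0$ such that, for $k^{-1/2}\le\varepsilon\le\varepsilon_0$,*
$$T(k,\varepsilon)\ \ge\ \frac{c\,k}{\varepsilon^2\ln(1/\varepsilon)} .$$

The bound holds even though the component learner is optimal and the method may predict labels that the learner never outputs. In the hard distributions, the cost vector is a function of the instance and its label.

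**Proof.** Fix a deterministic strategy with $T\le ck/(\varepsilon^2\ln(1/\varepsilon))$ rounds, and take the partition of Lemma 2. The strategy's output $\hat a$ is a function of $\Pi$.

We first work under the null distribution, and write $\nu$ for the law of $F$. A permitted half-column with bit 1 satisfies
$$\prod_y(1+\theta F_{ya})\le\exp(9\theta^2n/8)\le e^{1441}.$$
Each null column has at most one such half. With Eq. 4, this gives $\nu\le e^{1500K}U$, and so $\mathrm{KL}(\nu\|U)\le1500K$. Lemmas 2 and 3 yield
$$\mathrm I(\Pi;W)\le600\,\theta^2(T+1500K)\ln(2n)+6\cdot10^{-4}K.$$
Since $\ln(2n)\le2\ln(1/\varepsilon)$ and $k\le2K$, the first term is at most
$$1200\cdot128^2\,\big(2c+1500\,\varepsilon^2\ln(1/\varepsilon)\big)K.$$
Choose $c$ and $\varepsilon_0$ small enough that $\mathrm I(\Pi;W)\le K/128$.

The owners $O$ affect $\Pi$ only through $W$, and the $W_a$ are independent given $O$. Thus
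$$\sum_a\mathrm I(\Pi;W_a\mid O)\le\mathrm I(\Pi;W\mid O)\le\mathrm I(\Pi;W)\le K/128. \tag{5}$$

Fix a column $a$ and the owners $o$ of the other columns. Let $Q_{uv}$ be the law of $\Pi$ when $W_a=(u,v)$ and the other columns are null with these owners. The two groups of rows are then independent. Since the cells of the partition are boxes, $Q_{uv}(R)$ is a function of $(u,R)$ times a function of $(v,R)$. In particular, $Q_{00}Q_{11}=Q_{10}Q_{01}$.

For $s,t\ge0$ we have $\min(1,st)\ge\min(1,s)+\min(1,t)-1$. Apply this with $s=Q_{10}/Q_{00}$ and $t=Q_{01}/Q_{00}$, and take the expectation under $Q_{00}$. The result is
$$\mathrm{TV}(Q_{00},Q_{11})\le d_1+d_2,$$
where $d_1=\mathrm{TV}(Q_{00},Q_{10})$ and $d_2=\mathrm{TV}(Q_{00},Q_{01})$.

By Pinsker's inequality, a uniform bit that selects between two laws at distance $d$ has mutual information at least $d^2/2$ with the outcome. Therefore
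$$\mathrm I(\Pi;W_a\mid O_a,O_{-a}=o)\ge\frac{d_1^2+d_2^2}{4}\ge\frac{\mathrm{TV}(Q_{00},Q_{11})^2}{8}.$$
By Eq. 5 and Jensen's inequality, the average of $\mathrm{TV}(Q_{00},Q_{11})$ over $a$ and $o$ is at most $1/4$.

Under the null distribution, $W_a=(0,0)$ has probability $1/2$. So $\mathrm E_o\,Q_{00}(\hat a=a)\le2\Pr_\nu(\hat a=a)$, and the average of this over $a$ is at most $2/K$. Under the planted distribution, the strategy therefore finds the planted candidate with probability at most $2/K+1/4\le1/2$.

Its average regret is at least $\theta/32$. By Lemma 1, every $T$-round method has expected regret at least $\theta/64=2\varepsilon$ on some distribution. **Q.E.D.**

## 4. A MATCHING METHOD

**THEOREM 2.** *If $\varepsilon_0$ is a sufficiently small absolute constant and $k^{-1/2}\le\varepsilon\le\varepsilon_0$, then*
$$T(k,\varepsilon)=O\!\left(\frac{k}{\varepsilon^2\ln(1/\varepsilon)}\right).$$

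So Theorem 1 is tight, including its logarithm. The method saves that logarithm by letting many labels compete in one round, each with a small chance of winning. Zhang and Conitzer [15] use this idea to learn valuations from purchases. We use it to sample several costs at once, and combine it with median elimination [8].

### 4.1 Basic operations

It suffices to give a strategy, and we may assume that $k\ge\varepsilon_0^{-2}$ is large. Write $p_y=\Pr(\ell(C)=y)$ and $c_a=\mathrm E\,C_a$. Labels not mentioned in a round receive weight zero.

One round with equal weights finds a most probable label $\rho$. The next round gives weight $k^{-3}$ to $\rho$ and weight 1 to all other labels. If $\rho$ wins, we output it, since $c_\rho\le1-p_\rho\le k^{-2}\le\varepsilon$. Otherwise the winner $\rho'$ has $p_{\rho'}\ge k^{-3}p_\rho$.

Put $r_y=p_y/p_\rho$ and $\eta=k^{-10}$. We use three operations.

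- **Draw.** Give each label $y$ weight $1/E_y$, for independent standard exponentials $E_y$. By the usual exponential race identity, the winner is $y$ with probability $p_y$.
- **Calibrate $y\ne\rho$.** Weight 1 on $y$ and weight $u$ on $\rho$ compare $r_y$ with $u$. Binary search finds $\hat r_y>0$ within $\eta^2$ of $r_y$ in $O(\log k)$ rounds. We calibrate $\rho'$ at the outset.
- **Test $y$.** Let $\phi$ take values in $[0,1]$, and let $0<u<1$. For $y\ne\rho$, give weight $\phi(C)/(u\hat r_y)$ to examples labeled $y$, and weight 1 to $\rho$. For $y=\rho$, give weight $\phi(C)/u$ to $\rho$, and weight $1/\hat r_{\rho'}$ to $\rho'$. If $r_y\ge\eta$, this compares $\mathrm E[\phi\mid\ell=y]$ with a number within $2\eta$ of $u$.

### 4.2 Estimating many costs at once

For $G\subseteq Y$, let $B(C)\in\{0,1\}^G$ have independent bits with means $C_a$, $a\in G$. Identify $\{0,1\}^G$ with $\{1,\dots,M\}$, where $M=2^{|G|}$. Define
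$$\phi_j(C)=\Pr(B(C)\le j\mid C),\qquad\Phi_y(j)=\mathrm E[\phi_j\mid\ell=y].$$
The procedure in Figure 1 performs inverse transform sampling for many labels together.

> **Input:** a set $G$, and a batch of distinct calibrated labels other than $\rho$.
>
> 1. Mark each label $y$ of the batch active, and draw $u_y$ uniformly from $(0,1)$. Set $j:=1$.
> 2. **While** $j<M$:
>    - Give weight $\phi_j(C)/(u_y\hat r_y)$ to each active $y$, and weight 1 to $\rho$.
>    - If $\rho$ wins, increase $j$. Otherwise assign the value $j$ to the winner and deactivate it.
> 3. Assign the value $M$ to every label still active.
>
> **Figure 1: Sub-procedure Sweep**

Sweep takes at most $M$ rounds, plus one for each label in the batch. With exact calibration, it almost surely assigns to $y$ the least $j$ with $\Phi_y(j)>u_y$. These values are independent, and the value of $y$ has the law of $B(C)$ given $\ell=y$.

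**LEMMA 4.** *For large $k$, $S\subseteq Y$ and an integer $4\le N\le k^2$, one can use $O(|S|N/\log N+N\log k)$ rounds to obtain estimates with $\mathrm E|\hat c_a-c_a|\le2/\sqrt N$ for every $a\in S$.*

**Proof of Lemma 4.** Draw $N$ labels, and calibrate those other than $\rho$. This takes $O(N\log k)$ rounds. Call a label *heavy* if it is $\rho$ or was drawn at least $\sqrt N$ times.

For each heavy $y$ and each $a\in S$, use tests and binary search to find $\mathrm E[C_a\mid\ell=y]$ within $1/N+2\eta$. There are at most $\sqrt N+1$ heavy labels, so this takes $O(|S|\sqrt N\log N)=O(|S|N/\log N)$ rounds.

The remaining draws fit into at most $\sqrt N$ batches of distinct labels. Split $S$ into $\lceil|S|/b\rceil$ sets of size at most $b=\lfloor\frac12\log_2N\rfloor$. Run Sweep on every set and every batch. Since $M\le\sqrt N$, each set takes at most $2N$ rounds. The total number of rounds is as claimed.

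Let $\hat c_a$ be the average of $N$ terms, one for each draw. A heavy draw contributes its estimated conditional mean. Any other draw contributes its sampled bit for $a$. With exact means and exact calibration, $\hat c_a$ is unbiased. Its variance is then at most $1/(2N)$, since the label draws and the bits each contribute at most $1/(4N)$.

It remains to account for calibration error. The probability of drawing any label with $p_y<\eta$ is at most $Nk\eta$. Otherwise every drawn label has $r_y\ge\eta$. Sweep then assigns the same values as with exact calibration, unless some $u_y$ lies within $2\eta$ of some $\Phi_y(j)$. Over all sweeps, this has probability at most $4\eta kN^{3/2}\le4k^{-6}$. All estimates lie in $[0,1]$, so
$$\mathrm E|\hat c_a-c_a|\le\frac1{\sqrt{2N}}+\frac1N+O(k^{-6})\le\frac2{\sqrt N}.$$
**Q.E.D.**

**Proof of Theorem 2.** Put $N=\lceil(36/\varepsilon)^2\rceil$ and $S_0=Y$. At stage $i$, apply Lemma 4 to $S_i$ with $N_i=\lceil(3/2)^iN\rceil$. Let $S_{i+1}$ consist of the $\lceil|S_i|/2\rceil$ labels with the lowest estimates. Stop when one label remains, and output it.

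Every stage has $i<\log_2k$ and $|S_i|\le2k/2^i$. Since $N=O(k)$, we have $N_i=O(k^{1.6})\le k^2$, so the lemma applies. The number of rounds is
$$O\!\left(\frac{kN}{\log N}\sum_i(3/4)^i+Nk^{0.6}\log k\right)=O\!\left(\frac{kN}{\log N}\right).$$

Let $a^*$ be a cheapest label of $S_i$, and put $e_a=|\hat c_a-c_a|$. If $a^*$ is dropped, each survivor $a$ has $c_a-c_{a^*}\le e_a+e_{a^*}$. Averaging over the survivors shows that the least remaining cost rises by at most
$$e_{a^*}+\frac2{|S_i|}\sum_{a\in S_i}e_a.$$
The expectation of this quantity is at most $6/\sqrt{N_i}$. The expected regret is therefore at most $\sum_i6/\sqrt{N_i}\le36/\sqrt N\le\varepsilon$. **Q.E.D.**

## 5. A FIXED NUMBER OF CLASSES

Theorems 1 and 2 concern large $k$. The next result shows that exactness is lost as soon as there are three classes.

**THEOREM 3.** *For every $k\ge3$, every $T$-round weighting method has expected regret at least*
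$$\frac{k^{-T/(k-2)}}{1024\,k^2}$$
*on some distribution, even when the costs come from one fixed, known cost matrix. Conversely, for general cost vectors and $0<\varepsilon\le1/2$, we have $T(k,\varepsilon)=O(k^2\log(k/\varepsilon))$.*

Hence, for each fixed $k\ge3$, the number of rounds is of order $\log(1/\varepsilon)$ as $\varepsilon\to0$.

**Proof.** Correct predictions cost zero. Wrongly predicting 1 costs $1/4$, wrongly predicting $k$ costs $1/2$, and any other mistake costs 1. Let the class probabilities be proportional to a vector $q$. Before normalization, predicting $k$ costs $\Lambda(q)/4$ more than predicting 1, where
$$\Lambda(q)=2q_1+q_2+\dots+q_{k-1}-q_k.$$

Put $d=k-2$. For $g=(g_2,\dots,g_{k-1})\in[0,1]^d$, define
$$q(g,s)=\Big(1,\ g,\ 2+\sum_ig_i-s\Big),$$
so that $\Lambda(q(g,s))=s$. If $|s|\le1$, the coordinates sum to at most $2k$, and the labels $2,\dots,k-1$ are worse than both 1 and $k$. So for $0<|s|\le1$, the sign of $s$ determines the best label, and any other answer has regret at least $|s|/(8k)$.

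Fix a deterministic strategy. For each of its at most $k^T$ sequences of winners, let $\mathcal Q$ be the set of $q\ge0$ that produce that sequence and satisfy $q_1>0$ and $q_2,\dots,q_{k-1}\le q_1$. Each round imposes inequalities $w_yq_y\ge w_zq_z$, some of them strict. Thus $\mathcal Q$ is a convex cone, closed under coordinatewise maximum $\vee$ and minimum $\wedge$.

Let $G_s=\{g:q(g,s)\in\mathcal Q\}$. Call $\mathcal Q$ *large* if $\operatorname{vol}G_0>k^{-T}/2$. The sets $G_0$ of the large cones have total volume at least $1/2$.

Put $\lambda=k^{-T/d}/2$ and consider a large cone. Since $\operatorname{vol}G_0>\lambda^d$, there are $g,g'\in G_0$ and an index $i$ with $|g_i-g_i'|\ge\lambda$. Rescale $q(g,0)$ and $q(g',0)$ to vectors $q,q'$ with last coordinate 1, and assume $q_1\ge q_1'$. Then $\Lambda(q\vee q')=\Delta$ and $\Lambda(q\wedge q')=-\Delta$, where
$$\Delta=|q_1-q_1'|+\tfrac12\sum_{y=2}^{k-1}|q_y-q_y'|.$$
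Moreover,
$$q_1\lambda\le|q_i-q_1g_i'|\le|q_i-q_i'|+|q_1-q_1'|\le2\Delta .$$
Rescale $q\vee q'$ and $q\wedge q'$ to have first coordinate 1. This gives points of $\mathcal Q$ with $s\ge\lambda/2$ and with $s\le-\lambda/2$.

Let $\sigma=\lambda/(4d)$. By convexity, each of $G_\sigma$ and $G_{-\sigma}$ contains a translate of $G_0$ scaled by at least $1-1/(2d)$. Each therefore has at least half the volume of $G_0$.

Now take $g$ uniform and $s=\pm\sigma$ with equal probability. The strategy gives one answer on each cone, and that answer is wrong for at least one sign. It therefore errs with probability at least $1/8$. Its average regret is at least $\sigma/(64k)\ge k^{-T/d}/(512k^2)$, and Lemma 1 gives the lower bound.

For the upper bound, proceed as in Section 4.1, with $\varepsilon/k$ in place of $k^{-3}$ and $\eta=\varepsilon/(8k)$. Either $\rho$ has cost at most $\varepsilon$, or we obtain and calibrate $\rho'$. In the latter case, for each pair $(a,y)$, binary search finds $\mathrm E[C_aI(\ell=y)]/p_\rho$ within $\varepsilon/(2k)$ in $O(\log(k/\varepsilon))$ rounds. For $y\ne\rho$ it uses weight $C_a$ on $y$ against a constant weight on $\rho$, and for $y=\rho$ it uses the test against $\rho'$. Summing over $y$ estimates each $c_a/p_\rho$ within $\varepsilon/2$. The label with the least estimate has regret at most $\varepsilon$. **Q.E.D.**

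## 6. DISCUSSION

Abe, Zadrozny and Langford [1] attributed the weakness of IW to the fact that one weight cannot express the several ways of misclassifying an example. Our results quantify this for every weighting method. With a Bayes-optimal learner and $k^{-1/2}\le\varepsilon\le\varepsilon_0$, keeping the labels costs $\Theta(k/(\varepsilon^2\log(1/\varepsilon)))$ calls where DSE needs one. Methods that relabel, including GBSE and the filter tree, are not subject to these bounds.

The upper bounds rely on the exact learner of Eq. 1 and on very uneven weights. They establish tightness and are not intended as practical algorithms. We have not optimized the constants.

For $\varepsilon<k^{-1/2}$, the joint dependence on $k$ and $\varepsilon$ remains open. For large $k$, Theorem 1 and monotonicity give a lower bound of $\Omega(k^2/\log k)$ in this range, while Theorem 3 gives an upper bound of $O(k^2\log(k/\varepsilon))$. These agree up to logarithmic factors in $k$ when $1/\varepsilon$ is polynomial in $k$.
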